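# A criterion of weak minimum for singular extremals under the strengthened Legendre condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a totally singular extremal, with continuous control, of a smooth control-affine problem with endpoint equalities and inequalities. We assume that every Lagrange multiplier is normal and satisfies the Goh condition and the strengthened generalized Legendre condition. We then give one finite-dimensional inequality that is both necessary and sufficient for a weak minimum. The multipliers may be nonunique and the second variation may be degenerate. Besides a reduced Lagrange function, the inequality contains the cube of the endpoint impulses and the square of the defect in the Goh condition. For a unique multiplier with strict complementarity, it becomes an inequality on the space of Jacobi fields. This settles the case of a conjugate endpoint, which the quadratic order and Jacobi type conditions leave open.

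**Keywords:** singular extremal, weak minimum, Goh transformation, conjugate point, finite-dimensional reduction

## 1. Reduction to a finite-dimensional inequality

### 1.1. The problem and the known conditions

On a fixed interval $I=[t_0,t_1]$ we consider

$$
\text{Problem A:}\qquad
\begin{cases}
\dot x=f_0(t,x)+F(t,x)u,\qquad u\in U(t),\\
\eta_k(p)=0,\quad k=1,\dots,\mu,\\
\varphi_i(p)\le0,\quad i=1,\dots,\nu,\\
\varphi_0(p)\to\min .
\end{cases}
$$

Here $x\in\mathbb R^n$, $u\in L_\infty(I,\mathbb R^r)$, $p=(x(t_0),x(t_1))$, and $f_1,\dots,f_r$ are the columns of $F$.

Fix an admissible process $w^0=(x^0,u^0)$ such that, for almost all $t$, the set $U(t)$ contains a ball of fixed radius about $u^0(t)$. We may suppose that $\varphi_i(p^0)=0$ for $i=0,\dots,\nu$. A *weak minimum* is a local minimum in the norm $\|x\|_C+\|u\|_\infty$, so the constraint $u\in U(t)$ plays no further role.

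Put $\Phi=(\varphi_0,\dots,\varphi_\nu,\eta_1,\dots,\eta_\mu)$, and for $\lambda=(\alpha,\beta)$ put $l=\lambda\Phi$. A vector $\lambda\neq0$ is a *multiplier* if $\alpha\ge0$ and there is a function $\psi$ such that, along $w^0$,

$$
\dot\psi=-\psi(f_0+Fu^0)_x,\qquad \psi(t_0)=l_{x_0},\qquad \psi(t_1)=-l_{x_1},\qquad \psi F=0 .
$$

Let $\Omega$ be the second variation of the corresponding Lagrange function, and let

$$
\gamma=|\bar x(t_0)|^2+|\bar y(t_1)|^2+\int_I|\bar y|^2dt,\qquad \dot{\bar y}=\bar u,\quad \bar y(t_0)=0 .
$$

Our starting point is the following result (Dmitruk, 2008, Theorem 1; see also Dmitruk, 1977).

**THEOREM A** *Let the multiplier be unique up to normalization, with $\alpha_0>0$. If $w^0$ is a weak minimum, then $\Omega\ge0$ on the cone of critical variations. If $\Omega\ge a\gamma$ on this cone for some $a>0$, then $w^0$ is a weak minimum.*

Dmitruk (2008) expresses these two inequalities through a conjugate point. He assumes the strengthened Legendre condition for the Goh-transformed form, a critical subspace, one fixed endpoint, and controllability. When the conjugate point falls on the end of the interval, the first inequality holds and the second fails, so optimality remains undecided.

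The theory has been extended to nonunique multipliers and Pontryagin minima (Dmitruk, 1999), to bang-singular and partially affine problems (Aronna et al., 2012; Aronna, 2017), and to strong minima (Chittaro, Stefani, 2016). For recent work on singular and abnormal extremals see Agrachev, Boarotto (2018), Agrachev, Beschastnyi, Motta (2025) and Boarotto (2026). The sufficient conditions in this literature rest on coercivity or on the absence of conjugate points.

For *regular* extremals, a conjugate endpoint is classically treated by reduction to a function of finitely many variables. This idea goes back to Hahn (see Morse, 1936). A minimum then requires a third derivative to vanish; Bressan, Mazzola, Nguyen (2024) give a control version. For singular curves, the closest result I know is the criterion of Bryant, Hsu (1993) for rigidity of characteristic curves of an Engel distribution, which includes the limiting interval.

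In this paper the pair of conditions in Theorem A is replaced, under the assumptions of Section 1.2, by a single necessary and sufficient condition (Theorem 1). It characterizes minimality itself, with no growth requirement. The reduced function alone does not decide the question, and two further terms are needed. Their effect is clearest for a unique multiplier with strict complementarity (Theorem 2 and its corollaries). Endpoint impulses can preserve the minimum although the third derivative is nonzero. A Jacobi field violating the linearized Goh condition always destroys it.

### 1.2. Assumptions

Write $[f,g]=g_xf-f_xg$. The Goh and Legendre matrices of a multiplier are

$$
G_{ik}=\psi[f_k,f_i],\qquad R_{ik}=\psi\big[f_k,\ \partial_tf_i+[f_0+Fu^0,f_i]\big],
$$

evaluated along $w^0$. If $G\equiv0$, then $R$ is symmetric and is the coefficient of the term quadratic in $\bar y$ after the transformation of Goh (1966). The following is assumed throughout.

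**B1)** The functions $f_0,F,\Phi$ are of class $C^\infty$, and $u^0$ is continuous.

**B2)** Multipliers exist. Each of them has $\alpha_0>0$, $G\equiv0$, and $R(t)$ positive definite for all $t\in I$.

For a unique multiplier, B2 is part of the setting of the Jacobi theory in Dmitruk (2008). It also follows from the sufficient condition of Theorem A. Assumption B1 is stronger than the regularity required there. We do not treat degenerate $R$, or Pontryagin and strong minima.

From now on $\alpha_0=1$, and $\Lambda$ denotes the set of multipliers so normalized.

The control $u^0$ is in fact smooth, by a standard argument (compare Boarotto, 2026). Put $f_u=\partial_t+f_0+Fu$. The identities $\psi f_i=0$ and $\psi[f_k,f_i]=0$ give $\psi[\partial_t+f_0,f_i]=0$. Differentiating the last two identities, we find that $u=u^0(t)$ solves the equations $\psi[f_u,[f_u,f_i]]=0$, and that their Jacobian in $u$ at this point is $R(t)$. Being continuous, $u^0$ is therefore locally a smooth function of $(t,x^0,\psi)$, and hence is smooth.

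We may now subtract $u^0$ from the control and rectify the flow of $f_0+Fu^0$. This preserves weak neighborhoods, the set $\Lambda$, and $G,R,\Omega,\gamma$. So we assume, except in the examples, that

$$
\dot x=F(t,x)u,\qquad x^0=0,\qquad u^0=0. \tag{1}
$$

We shall use the *Lyusternik–Robinson estimate* (Robinson, 1976). Consider finitely many $C^1$ equalities and inequalities in a Banach space, all active at $0$. Suppose that no nontrivial combination of their derivatives at $0$, with nonnegative coefficients at the inequalities, vanishes. Then, near $0$, the distance to the solution set is at most a constant times the residual, uniformly under small changes of the right-hand sides.

### 1.3. Extension of the space of processes

Let $\mathcal H=\mathbb R^n\times L_2(I,\mathbb R^r)\times\mathbb R^r$, with elements $z=(x_0,y,h)$ and scalar product $\langle\cdot,\cdot\rangle$. Let $Z\subset\mathcal H$ be the Banach space of triples with Lipschitz $y$. The norms of $\mathcal H$ and $Z$ are given, respectively, by

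$$
|z|^2=|x_0|^2+\|y\|_2^2+|h|^2,\qquad \|z\|=|x_0|+\|y\|_\infty+\|\dot y\|_\infty+|h| .
$$

The *impulses* of $z\in Z$ are

$$
j(z)=(j_0,j_1)=\big(y(t_0),\ h-y(t_1)\big).
$$

We realize them on auxiliary intervals with frozen time, as in impulsive control (Rishel, 1965). Let $\Delta=[\tau_0,\tau_1]=[t_0-1,t_1+1]$. Put $F(t,x)=F(t_0,x)$ for $t<t_0$ and $F(t,x)=F(t_1,x)$ for $t>t_1$. Extend $y$ affinely to the two added intervals so that $y(\tau_0)=0$ and $y(\tau_1)=h$. Then $u=\dot y$ equals $j_0$ on the first added interval and $j_1$ on the second.

For small $z$, solve (1) on $\Delta$ with $x(\tau_0)=x_0$, and set

$$
p=(x(\tau_0),x(\tau_1)),\qquad \Phi(z)=\Phi(p),\qquad L(z,\lambda)=\lambda\Phi(z).
$$

Ordinary processes correspond to the subspace $Z_0=\ker j$, which is dense in $\mathcal H$. On it $|z|^2=\gamma$. A weak minimum is a local minimum at $0$ in $(Z_0,\|\cdot\|)$.

For any $\lambda$, define $\psi$ on $\Delta$ by $\dot\psi=-\psi(Fu)_x$ and $\psi(\tau_1)=-l_{x_1}(p)$. Along $(x,\psi)$ put

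$$
G(z,\lambda)=\big(\psi[f_k,f_i]\big)_{i,k},\qquad g(z,\lambda)^2=\int_I|G|^2dt,
$$

$$
N(z,\lambda)=\Big(l_{x_0}(p)-\psi(\tau_0),\ \ \psi F_t\big|_I,\ \ -(\psi F)(\tau_1)\Big)\in Z .
$$

The matrix $G$ is skew-symmetric, and $|G|$ is its Frobenius norm. The maps $\Phi,G,N$ are smooth in $(z,\lambda)$, with $G$ taking values in Lipschitz functions.

Let $\zeta=(\bar x_0,\bar y,\bar h)\in Z$, extended in the same way, and let $\bar u=\dot{\bar y}$. The adjoint equation gives

$$
L_z\zeta=(l_{x_0}-\psi(\tau_0))\bar x_0-\int_\Delta\psi F\bar u\,dt .
$$

Since $\frac d{dt}(\psi F)=\psi F_t+Gu$, integration by parts yields

$$
L_z(z,\lambda)\zeta=\langle N(z,\lambda),\zeta\rangle+\int_\Delta(Gu,\bar y)\,dt. \tag{2}
$$

In particular, $N(0,\lambda)=\sum\lambda_k\nabla\Phi_k$, where $\nabla\Phi_k\in Z$ are the $\mathcal H$-gradients at $0$. Following Levitin, Milyutin, Osmolovskii (1978), introduce the approximate multipliers

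$$
\Lambda_\rho=\{\lambda:\ \alpha_0=1,\ \alpha\ge0,\ |N(0,\lambda)|\le\rho\}.
$$

These sets are convex and closed. They are bounded, since otherwise there would be a multiplier with $\alpha_0=0$. Hence they shrink to $\Lambda_0=\Lambda$ as $\rho\to0$.

### 1.4. The second variation

The pair $X=(x,\psi)$ satisfies $\dot X=S(t,X)u$, where $S$ has columns $S_i=(f_i,-\psi f_{ix})$. Apply the Goh transformation to the derivative of $X$ in the direction $\zeta$, writing $\delta X=\Xi+S\bar y$. Then

$$
\dot\Xi=\sum_ku_kS_{kX}\,\Xi-S_t\bar y+\sum_{i,k}u_k\bar y_i[S_i,S_k], \tag{3}
$$

where $S_t=0$ outside $I$. This system is triangular. The $x$-part $\xi$ of $\Xi$ is found first, from $\xi(\tau_0)=\bar x_0$. The value of the $\psi$-part at $\tau_1$ is a linear function of $(\bar x_0,\xi(\tau_1),\bar h)$, with coefficients smooth in $(p,\lambda)$.

For $\lambda\in\Lambda$ put $\mathcal A_\lambda=N_z(0,\lambda)$. By (2) and B2, the second variation is $\Omega_\lambda(\zeta)=\langle\mathcal A_\lambda\zeta,\zeta\rangle$, and $\mathcal A_\lambda$ is symmetric.

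At $z=0$, equation (3) reads $\dot\Xi=-S_t\bar y$. The middle component of $\mathcal A_\lambda\zeta$ is $R(t)\bar y+D(t)\Xi$, with a smooth matrix $D$. The other two components are bounded linear functions of $\zeta\in\mathcal H$. Thus $\mathcal A_\lambda$ extends to $\mathcal H$, where it differs from $\operatorname{diag}(1,R,1)$ by a compact operator. Moreover,

$$
\zeta\in\mathcal H,\quad \mathcal A_\lambda\zeta\in Z\quad\Longrightarrow\quad\zeta\in Z. \tag{4}
$$

Indeed, $\Xi$ is bounded, so $\bar y$ is bounded. Then $\Xi$ is Lipschitz, and so is $\bar y$.

Call a finite-dimensional subspace $E\subset Z$ *reducing* if it contains all $\nabla\Phi_k$ and, for some $a>0$,

$$
\Omega_\lambda(\zeta)\ge a|\zeta|^2\qquad\text{for all }\zeta\in E^\perp,\ \lambda\in\Lambda. \tag{5}
$$

Let $P$ and $P^\perp$ be the orthogonal projections onto $E$ and $E^\perp$.

**LEMMA 1** *Reducing subspaces exist. For each of them and each $\lambda\in\Lambda$, the operator $P^\perp\mathcal A_\lambda$ is an automorphism of $Z\cap E^\perp$.*

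*Proof.* Take increasing finite-dimensional subspaces of $Z$ that contain the gradients and have union dense in $\mathcal H$. On their orthogonal complements the compact part of $\mathcal A_\lambda$ tends to zero in norm, uniformly on the compact set $\Lambda$. This gives (5).

By (5), $P^\perp\mathcal A_\lambda$ is invertible on $E^\perp$. By (4) and the inclusion $E\subset Z$, its restriction to $Z\cap E^\perp$ is a bounded bijection of that Banach space. ∎

### 1.5. The criterion

Fix a reducing subspace $E$. For $c\in E$ consider the system

$$
Pz=c,\qquad N(z,\lambda)\in E. \tag{6}
$$

For $c=0$ it has the solution $z=0$, whatever $\lambda$ is. By Lemma 1, the implicit function theorem and compactness of $\Lambda$, it has a unique small solution $z(c,\lambda)$ for $c$ near $0$ and $\lambda$ near $\Lambda$. This solution is smooth, and $\|z(c,\lambda)\|\le C|c|$.

System (6) is a boundary value problem for ordinary differential equations. It requires $\psi F_t$ to lie in a finite-dimensional space of functions, and one differentiation determines $u$ because $R$ is invertible. It differs from the true stationarity condition on the fiber $Pz=c$ by omitting the last term of (2), which would cause a loss of derivatives.

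For $\kappa>0$ define

$$
V_\kappa(z,\lambda)=L(z,\lambda)+\frac1\kappa\,|j(z)|^3-\kappa\,g(z,\lambda)^2 .
$$

**THEOREM 1** *Assume B1 and B2, and let $E$ be a reducing subspace. There is $\rho_0>0$ such that, for each fixed $\rho\in(0,\rho_0]$, the following are equivalent:*

*a) $w^0$ is a weak minimum in Problem A;*

*b) there is $\kappa>0$ such that*

$$
\max_{\lambda\in\Lambda_\rho}V_\kappa\big(z(c,\lambda),\lambda\big)\ge0\qquad\text{for all sufficiently small }c\in E. \tag{7}
$$

## 2. Proof of the criterion

In this section $\operatorname{dist}(\lambda,\Lambda)\le1$, and $C$ denotes constants independent of $\lambda$ and of the small elements of $Z$ involved.

### 2.1. Expansion at a process with impulses

Every Lipschitz function $q$ on $I$ satisfies

$$
\|q\|_\infty^3\le C\big(\|q\|_\infty+\|\dot q\|_\infty\big)\|q\|_2^2 . \tag{8}
$$

Indeed, $|q|\ge\frac12\|q\|_\infty$ on an interval whose length is at least a fixed multiple of $\|q\|_\infty/(\|q\|_\infty+\|\dot q\|_\infty)$. Applying (8) to $\bar y$ and to $G$, and using $|j(\zeta)|\le C\|\zeta\|$, we get

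$$
|j(\zeta)|^3\le C\|\zeta\|\,|\zeta|^2,\qquad |j(\zeta)|^2\le C\|\zeta\|\,|\zeta|,\qquad \max_I|G|\le Cg^{2/3}. \tag{9}
$$

We also need Young's inequality in the form

$$
g^{2/3}J\le J^{1/2}g+J^2\qquad(J\ge0). \tag{10}
$$

For given $(z,\lambda)$, write $G=G(z,\lambda)$, $g=g(z,\lambda)$, $J=|j(z)|$, and

$$
B(y,\tilde y)=\int_I(G\dot y,\tilde y)\,dt .
$$

**LEMMA 2** *There is $\delta_0>0$ with the following property. Let $\lambda^0\in\Lambda$, $|\lambda-\lambda^0|\le1$, $z\in Z$, $z+\zeta\in Z_0$, and $\|z\|,\|z+\zeta\|\le\delta\le\delta_0$. Then*

$$
|\Phi(z+\zeta)-\Phi(z)-\Phi'(0)\zeta|\le C\delta|\zeta|, \tag{11}
$$

$$
L(z+\zeta,\lambda)-L(z,\lambda)=\langle N(z,\lambda),\zeta\rangle+\tfrac12\Omega_{\lambda^0}(\zeta)+\tfrac12B(\bar y,\bar y)+\mathcal R, \tag{12}
$$

*where*

$$
|\mathcal R|\le C\big(\delta+|\lambda-\lambda^0|\big)|\zeta|^2+C\|z\|^{1/2}g\,|\zeta| .
$$

*Proof.* Since $j(\zeta)=-j(z)$, we have by (9)

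$$
J\le C\|z\|,\qquad J^2\le C\delta|\zeta|,\qquad J^3\le C\delta|\zeta|^2 .
$$

Let $z_s=z+s\zeta$, $0\le s\le1$, with control $u_s=u+s\bar u$. On $I$ we have $|u_s|\le\delta$. Outside $I$ we have $|u_s|\le J$ and $|\bar y|\le J+|\zeta|$. Therefore

$$
\int_\Delta|u_s||\bar y|\,dt\le C\delta|\zeta|,\qquad \int_\Delta|u_s||\bar y|^2dt\le C\delta|\zeta|^2. \tag{13}
$$

Put $\delta_1=\delta+|\lambda-\lambda^0|$. Let $\Xi$ and $\Xi^0$ solve (3) at $(z_s,\lambda)$ and at $(0,\lambda^0)$. The corresponding trajectories $X$ differ uniformly by $O(\delta_1)$. Apply Gronwall's inequality and (13), first forward to the $x$-part and then backward to the $\psi$-part. This gives

$$
\|\Xi\|_\infty\le C|\zeta|,\qquad \|\xi-\xi^0\|_\infty\le C\delta|\zeta|,\qquad \|\Xi-\Xi^0\|_\infty\le C\delta_1|\zeta| .
$$

The derivative of $p$ in the direction $\zeta$ is $(\bar x_0,\xi(\tau_1)+F\bar h)$, so integration in $s$ proves (11). In the same way, from $\delta X=\Xi+S\bar y$ we obtain

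$$
|N(z_s,\lambda)-N(z,\lambda)-s\mathcal A_{\lambda^0}\zeta|\le C\delta_1|\zeta|,
$$

$$
|G(z_s,\lambda)(t)-G(t)|\le C\big(|\bar y(t)|+|\zeta|\big),\qquad t\in\Delta .
$$

Now integrate (2) along $z_s$. By these estimates and (13), the left side of (12) equals

$$
\langle N(z,\lambda),\zeta\rangle+\tfrac12\Omega_{\lambda^0}(\zeta)+\int_\Delta\big(G(u+\tfrac12\bar u),\bar y\big)dt+O(\delta_1|\zeta|^2).
$$

The integral over $I$ is $\frac12B(\bar y,\bar y)+O(\|z\|g|\zeta|)$. On $[\tau_0,t_0]$, both $u+\frac12\bar u$ and $\bar y$ are multiples of $j_0$, so the integrand vanishes by skew-symmetry. On $[t_1,\tau_1]$, both $u+\frac12\bar u$ and $\bar y-\bar h$ are multiples of $j_1$, and $|G|\le C(g^{2/3}+J)$. By (10), the integral over this interval is bounded in absolute value by

$$
C(g^{2/3}+J)J|\bar h|\le C\|z\|^{1/2}g|\zeta|+C\delta|\zeta|^2 .\qquad∎
$$

### 2.2. The lower estimate

**LEMMA 3** *For every $a>0$ there is $\rho_1>0$ such that, for every $\kappa>0$, the following holds with a sufficiently small $\delta$. If, in the setting of Lemma 2,*

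$$
|\lambda-\lambda^0|\le\rho_1,\qquad \langle N(z,\lambda),\zeta\rangle=0,\qquad \Omega_{\lambda^0}(\zeta)\ge a|\zeta|^2,
$$

*then $L(z+\zeta,\lambda)\ge V_\kappa(z,\lambda)+\frac a8|\zeta|^2$.*

*Proof.* We have $|B(\bar y,\bar y)|\le2\delta g|\zeta|$. For $\rho_1$ and $\delta$ small in terms of $a$, formula (12) gives

$$
L(z+\zeta,\lambda)-L(z,\lambda)\ge\frac{3a}8|\zeta|^2-C\delta^{1/2}g|\zeta|\ge\frac a4|\zeta|^2-\frac{C\delta}a\,g^2 .
$$

By (9), $|\zeta|^2\ge J^3/(C\delta)$. It remains to take $\delta$ so small that $8C\delta/a\le\kappa$. ∎

### 2.3. The upper estimate

We now construct ordinary processes that satisfy the reverse inequality. The construction is continuous in $\lambda$ and leaves room for a correction $e$.

**LEMMA 4** *For any $M\ge1$ and $\delta>0$ there is $\kappa>0$ with the following property. For every $\sigma>0$ there is a continuous map $(z,\lambda)\mapsto\zeta\in Z$, defined for $\|z\|\le\kappa$ and $\operatorname{dist}(\lambda,\Lambda)\le1$, such that*

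$$
z+\zeta\in Z_0,\qquad \|z\|+\|\zeta\|+M|\zeta|\le\delta, \tag{14}
$$

*and*

$$
L(z+\zeta+e,\lambda)\le V_\kappa(z,\lambda)+\sigma \tag{15}
$$

*for every $e\in Z_0$ with $\|e\|\le M|\zeta|$ and $\langle N(z,\lambda),\zeta+e\rangle=0$.*

*Proof.* We may assume $\delta\le\delta_0$. We seek $\zeta$ in the form $(0,\bar y,0)$.

**a) The effect of the correction.** Suppose that (14) holds, and let $y_e$ be the middle component of $e$. Clearly $|B(y_e,\bar y+y_e)|\le C\|e\|\,|\zeta+e|$. Since $|\bar y(t_0)|,|\bar y(t_1)|\le J$, integration by parts together with (9) and (10) gives

$$
|B(\bar y,y_e)|\le C\|e\|\big(g^{2/3}J+|\zeta|\big)\le C\|e\|\big(\|z\|^{1/2}g+|\zeta|\big).
$$

Apply Lemma 2 to $\zeta+e$ and use Young's inequality. With a constant $M_1$ depending only on $M$ and the problem, we obtain

$$
L(z+\zeta+e,\lambda)\le L(z,\lambda)+\tfrac12B(\bar y,\bar y)+M_1\|\bar y\|_2^2+\|z\|\,g^2. \tag{16}
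$$

**b) An oscillating variation.** Rotating variations are the usual tool for proving the Goh condition. Here both their amplitude and their period are made proportional to the local size of $G$.

Take parameters $d,\varepsilon,\vartheta\in(0,1]$, of which the constants $C$ will be independent. Put

$$
m(t)=\big(|G(t)|^2+\vartheta^2\big)^{1/2},\qquad A=\frac Gm,\qquad \Gamma^2=\int_Im^2dt=g^2+(t_1-t_0)\vartheta^2 .
$$

The functions $G$ and $m$ have uniformly bounded Lipschitz norms. Hence $|\dot A|\le C/m$ and, by (8), $\|m\|_\infty^3\le C\Gamma^2$. Also $|A|\le1$. Define

$$
v(\theta)=\Big(\frac{\sin k\theta}k\Big)_{k=1}^r,\qquad Y(\theta,A)=v'(\theta)+Av(\theta),\qquad \theta(t)=\int_{t_0}^t\frac{ds}{\varepsilon m(s)},
$$

$$
y^1=\varepsilon d\,mY=\varepsilon d\,\big(mv'(\theta)+Gv(\theta)\big).
$$

Then $|y^1|\le C\varepsilon d\,m$ and $\dot y^1=d\,Y_\theta+O(\varepsilon d)$. Consequently

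$$
(G\dot y^1,y^1)=\varepsilon d^2m^2(AY_\theta,Y)+O(\varepsilon^2d^2m^2).
$$

For fixed skew-symmetric $A$,

$$
(AY_\theta,Y)=(Av'',v')+(Av'',Av)+(A^2v',v')+(A^2v',Av).
$$

The first and last terms are odd in $\theta$. Each of the other two has mean value $-\frac12|A|^2$. Therefore

$$
(AY_\theta,Y)=-|A|^2+Q_\theta(\theta,A),
$$

where $Q$ is a trigonometric polynomial in $\theta$ with coefficients polynomial in $A$. Since $\varepsilon m\dot\theta=1$,

$$
\int_Im^2Q_\theta\,dt=\varepsilon\,m^3Q\Big|_{t_0}^{t_1}-\varepsilon\int_I\big(3m^2\dot m\,Q+m^3Q_A\dot A\big)dt=O(\varepsilon\Gamma^2).
$$

We have shown that

$$
B(y^1,y^1)=-\varepsilon d^2g^2+O(\varepsilon^2d^2\Gamma^2),\qquad \|y^1\|_2^2\le C\varepsilon^2d^2\Gamma^2. \tag{17}
$$

**c) Removing the impulses.** Assume $J,\vartheta\le\varepsilon d$. Put

$$
k_0=-j_0-y^1(t_0),\qquad k_1=j_1-y^1(t_1),\qquad \ell_i=\frac{|k_i|+\vartheta}d,
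$$

$$
y^2(t)=\sum_{i=0,1}k_i\Big(1-\frac{|t-t_i|}{\ell_i}\Big)_+^2,\qquad \bar y=y^1+y^2 .
$$

Then $|k_i|\le J+C\varepsilon d\|m\|_\infty$, so $\ell_i\le C\varepsilon<t_1-t_0$ for small $\varepsilon$. Thus $\bar y(t_0)=-j_0$ and $\bar y(t_1)=j_1$, which means that $z+\zeta\in Z_0$. Also $\|\zeta\|\le Cd$. Because $\vartheta>0$, the element $\zeta\in Z$ depends continuously on $(z,\lambda)$.

Let $C'$ denote constants that may depend on $d,\varepsilon,M$, but not on $\vartheta$. We have

$$
\|\dot y^2\|_1\le|k_0|+|k_1|,\qquad \|y^2\|_2^2\le C\sum_i|k_i|^2\ell_i\le C\varepsilon^3d^2\Gamma^2+C'(J^3+\vartheta^3).
$$

It follows that

$$
|B(\bar y,y^2)|\le Cd\,g\,\|y^2\|_2\le C\varepsilon^{3/2}d^2\Gamma^2+C'(J^3+\vartheta^3),
$$

$$
|B(y^2,y^1)|\le C\varepsilon d\|m\|_\infty^2\big(J+\varepsilon d\|m\|_\infty\big)\le C\varepsilon^2d^2\Gamma^2+C'J^3 .
$$

For the last inequality, consider separately the cases $J\le\varepsilon d\|m\|_\infty$ and $J>\varepsilon d\|m\|_\infty$. Combining these bounds with (17), we get

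$$
\tfrac12B(\bar y,\bar y)+M_1\|\bar y\|_2^2\le-\tfrac12\varepsilon d^2g^2+C(1+M_1)\varepsilon^{3/2}d^2\Gamma^2+C'(J^3+\vartheta^3). \tag{18}
$$

**d) Choice of the parameters.** First choose $d$ so that $\|\zeta\|\le Cd$ implies $\|\zeta\|+M|\zeta|\le\delta/2$. Next choose $\varepsilon$ small enough for step c) and such that $C(1+M_1)\varepsilon^{1/2}\le\frac14$ in (18). Then take

$$
\kappa\le\min\{\delta/2,\ \varepsilon d^2/8,\ 1/C'\}
$$

so small that $\|z\|\le\kappa$ implies $J\le\varepsilon d$. Now (14) holds, and (16) and (18) give

$$
L(z+\zeta+e,\lambda)\le V_\kappa(z,\lambda)+O(\vartheta^2)
$$

uniformly in $(z,\lambda)$. A sufficiently small $\vartheta$ yields (15). ∎

### 2.4. Proof of Theorem 1

Take $a$ from (5) and $\rho_1\le1$ from Lemma 3. Choose $\rho_0$ so that $\Lambda_{\rho_0}$ lies within distance $\rho_1$ of $\Lambda$ and in the domain of $z(c,\cdot)$. Fix $\rho\in(0,\rho_0]$.

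**Sufficiency.** Let $z'\in Z_0$ be small and admissible, and let $c=Pz'$. Take a maximizer $\lambda$ in (7), and put $z=z(c,\lambda)$ and $\zeta=z'-z$. Then $\zeta\in E^\perp$, $N(z,\lambda)\in E$ and $\|z\|\le C\|z'\|$. By Lemma 3,

$$
\varphi_0(z')\ge L(z',\lambda)\ge V_\kappa(z,\lambda)\ge0 .
$$

**Necessity.** Let $w^0$ be a weak minimum. We first show that, for some $\delta>0$,

$$
\max_{\lambda\in\Lambda_\rho}L(z',\lambda)\ge0\qquad\text{for all }z'\in Z_0,\ \|z'\|\le\delta. \tag{19}
$$

This fact belongs to the theory of Levitin, Milyutin, Osmolovskii (1978); we include a proof.

The Lyusternik–Robinson estimate applies to the constraints, because no multiplier has $\alpha_0=0$. So, for some $M_0$,

$$
\varphi_0+M_0\Big(\sum_{i\ge1}\varphi_i^++\sum_k|\eta_k|\Big)\ge0
$$

near $0$ in $Z_0$. The left side is the maximum of $L$ over the box $\Sigma$ given by $\alpha_0=1$, $0\le\alpha_i\le M_0$ for $i\ge1$, and $|\beta_k|\le M_0$.

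The seminorms $\|L_z(0,\lambda)\|_{Z_0^*}$ and $|N(0,\lambda)|$ of the finite-dimensional vector $\lambda$ have the same kernel. Choose $\rho'>0$ so that the second is at most $\rho$ whenever the first is at most $2\rho'$. For small $r_0$ and all $z',e\in Z_0$ of norm at most $r_0$, linearization of $L(z'+e,\lambda)$ gives

$$
\max_{\lambda\in\Sigma}\big[L(z',\lambda)+L_z(0,\lambda)e+\rho'\|e\|\big]\ge0 .
$$

The bracket is affine in $\lambda$ and convex in $e$. By the minimax theorem, for each $z'$ a single $\lambda\in\Sigma$ makes it nonnegative for all such $e$. For this $\lambda$,

$$
L(z',\lambda)\ge0,\qquad \|L_z(0,\lambda)\|_{Z_0^*}\le\rho'+L(z',\lambda)/r_0 .
$$

Hence $\lambda\in\Lambda_\rho$ when $z'$ is small, and (19) follows.

Since $Z_0$ is dense in $\mathcal H$, the projection $P$ has a linear right inverse $\Pi:E\to Z_0$. Apply Lemma 4 with $M=\max\{1,\|\Pi\|\}$ and with $\delta$ from (19). We claim that (7) holds with the resulting $\kappa$.

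Let $c$ be so small that $\|z(c,\lambda)\|\le\kappa$ on $\Lambda_\rho$, and suppose that the maximum in (7) equals $-2\sigma<0$. Let $\zeta(\lambda)$ be the variation given by Lemma 4 at $(z(c,\lambda),\lambda)$, and put

$$
z'(\lambda)=z(c,\lambda)+\zeta(\lambda)-\Pi P\zeta(\lambda).
$$

This is a continuous map of $\Lambda_\rho$ into the $\delta$-ball of $Z_0$, and $z'(\lambda)-z(c,\lambda)\in E^\perp$. By (15),

$$
L(z'(\lambda),\lambda)\le-\sigma\qquad\text{for all }\lambda\in\Lambda_\rho .
$$

To obtain one process that serves for all $\lambda$, we use the fixed point argument of Hartman, Stampacchia (1966). Send $\lambda$ to the Euclidean projection of $\lambda+\Phi(z'(\lambda))$ onto $\Lambda_\rho$. By Brouwer's theorem this map has a fixed point $\lambda^*$. At that point $(\lambda-\lambda^*)\Phi(z'(\lambda^*))\le0$ for all $\lambda\in\Lambda_\rho$. Therefore

$$
\max_{\lambda\in\Lambda_\rho}L(z'(\lambda^*),\lambda)=L(z'(\lambda^*),\lambda^*)\le-\sigma,
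$$

which contradicts (19). ∎

## 3. The case of a conjugate endpoint

### 3.1. The criterion on the space of Jacobi fields

In this section we add one assumption.

**B3)** $\Lambda=\{\lambda^0\}$, and all $\alpha^0_i$ are positive.

Put $\Psi=(\varphi_1,\dots,\varphi_\nu,\eta_1,\dots,\eta_\mu)$, $\Omega=\Omega_{\lambda^0}$ and $\mathcal A=\mathcal A_{\lambda^0}$. The gradients $\nabla\Psi_k$ are linearly independent, since otherwise $\lambda^0$ could be perturbed within $\Lambda$. Their span contains $\nabla\varphi_0$.

The extended critical cone is the subspace

$$
K=\{\zeta\in\mathcal H:\ \Psi'(0)\zeta=0\}.
$$

The ordinary critical variations form its dense subspace $K\cap Z_0$ (Dmitruk, 2008, Lemma 1). So, by Theorem A, a weak minimum requires $\Omega\ge0$ on $K$. Suppose that this holds, and let

$$
\mathcal N=\{c\in K:\ \Omega(c)=0\}.
$$

An element $c\in K$ belongs to $\mathcal N$ exactly when $\mathcal Ac\perp K$, that is, when

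$$
\mathcal Ac+N(0,\bar\lambda)=0\quad\text{for some }\bar\lambda\text{ with }\bar\alpha_0=0. \tag{20}
$$

This is the Euler–Jacobi equation with its boundary conditions. We call its solutions *Jacobi fields*. The vector $\bar\lambda$ is determined by $c$. When $\mathcal N\ne\{0\}$, Theorem A gives no answer.

By (4) and Lemma 1, $\mathcal N$ is a finite-dimensional subspace of $Z$. On $K\cap\mathcal N^\perp$ the form $\Omega$ is positive at all nonzero elements and is a compact perturbation of a coercive form. It is therefore coercive there (Hestenes, 1951). Thus $E=\mathcal N\oplus\operatorname{span}\{\nabla\Psi_k\}$ is reducing, with $E^\perp=K\cap\mathcal N^\perp$.

Let $P_{\mathcal N}$ be the orthogonal projection onto $\mathcal N$. For small $c\in\mathcal N$ consider the following system for $(z,\lambda)$:

$$
\Psi(z)=0,\qquad P_{\mathcal N}z=c,\qquad N(z,\lambda)\in\mathcal N,\qquad \alpha_0=1. \tag{21}
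$$

Its linearization at $(0,\lambda^0)$ is invertible. Indeed, the first two equations determine the $E$-component of the variation of $z$. The projection of the third onto $E^\perp$ determines the other component, by Lemma 1. Its projection onto the span of the gradients then determines the variation of $\lambda$.

Hence (21) has a smooth, locally unique solution. By (20), it satisfies

$$
z(c)=c+O(|c|^2),\qquad \lambda(c)=\lambda^0+\bar\lambda+O(|c|^2). \tag{22}
$$

Put

$$
\varphi(c)=\varphi_0(z(c)),\qquad J(c)=|j(z(c))|,\qquad g(c)=g(z(c),\lambda(c)).
$$

**THEOREM 2** *Assume B1–B3. Then $w^0$ is a weak minimum if and only if $\Omega\ge0$ on $K$ and, for some $\kappa>0$,*

$$
\varphi(c)+\frac1\kappa\,J(c)^3\ \ge\ \kappa\,g(c)^2\qquad\text{for all sufficiently small }c\in\mathcal N. \tag{23}
$$

*The minimum is strict if and only if $\kappa$ can be chosen so that (23) is strict for $c\ne0$.*

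*Proof.* We may replace the constraints by $\Psi=0$. Indeed, for a small admissible $z'\in Z_0$ there is $\tilde z\in Z_0$ with $\Psi(\tilde z)=0$ and $\|\tilde z-z'\|\le C|\Psi(z')|$. Since $L_z(0,\lambda^0)=0$ and all $\alpha_i^0>0$,

$$
\varphi_0(z')=L(z',\lambda^0)+\sum_{i\ge1}\alpha_i^0|\varphi_i(z')|\ge\varphi_0(\tilde z)+a_0|\Psi(z')|
$$

with some $a_0>0$. So the replacement preserves both minimality and strict minimality.

*Sufficiency.* Let $z'\in Z_0$ be small, with $\Psi(z')=0$. Put $c=P_{\mathcal N}z'$ and $\zeta=z'-z(c)$. Then $\zeta\perp\mathcal N$, and (11) gives $|\Psi'(0)\zeta|\le C\delta|\zeta|$, where $\delta\to0$ as $z'\to0$. Hence $\Omega(\zeta)\ge a|\zeta|^2$ with a fixed $a>0$. By Lemma 3,

$$
\varphi_0(z')\ge\varphi(c)+\frac1\kappa J(c)^3-\kappa g(c)^2+\frac a8|\zeta|^2 .
$$

This proves sufficiency in both statements.

*Necessity.* The map $(\Psi,P_{\mathcal N})$ has surjective derivative on $Z_0$ at $0$. Suppose that $z(c)$ and $z(c)+\zeta\in Z_0$ are small. By (11), the values of this map at these two points differ by at most $C|\zeta|$. The Lyusternik–Robinson estimate gives a fixed $M$ and an element $e\in Z_0$ such that

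$$
\Psi(z(c)+\zeta+e)=0,\qquad P_{\mathcal N}(\zeta+e)=0,\qquad \|e\|\le M|\zeta| .
$$

Apply Lemma 4 with this $M$. Take $\delta$ so small that this correction is available and $0$ is a minimizer in the $\delta$-ball. For all small $c$ and every $\sigma>0$ we get

$$
0\le\varphi_0(z(c)+\zeta+e)\le\varphi(c)+\frac1\kappa J(c)^3-\kappa g(c)^2+\sigma .
$$

This proves (23).

Finally, replace $\kappa$ by $\kappa/2$. Equality in the new inequality forces $J(c)=g(c)=\varphi(c)=0$. Then $z(c)$ is an ordinary admissible process with zero cost. If the minimum is strict, this implies $c=0$. ∎

### 3.2. Checking the criterion

For $c\in\mathcal N$, let $(\delta x,\delta\psi)$ be the variation of $(x,\psi)$ generated by the solution $(c,\bar\lambda)$ of (20). The *linearized Goh condition* for $c$ is

$$
\delta\psi\,[f_k,f_i]+\psi\,[f_k,f_i]_x\,\delta x=0\quad\text{on }I,\qquad i,k=1,\dots,r. \tag{24}
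$$

Checking it requires only the solutions of the Euler–Jacobi equation.

**COROLLARY 1** *Assume B1–B3.*

*a) If $w^0$ is a weak minimum, then every Jacobi field satisfies (24).*

*b) Let $\Omega>0$ on all nonzero ordinary critical variations. Then $w^0$ is a weak minimum if and only if every Jacobi field satisfies (24), and in that case the minimum is strict.*

*Proof.* By (22), $\varphi(c)=L(z(c),\lambda^0)=\frac12\Omega(c)+O(|c|^3)=O(|c|^3)$. Also $J(c)=O(|c|)$. The left side of (24) is the linear part of $G(z(c),\lambda(c))$. If it is nonzero for some $c$, then $g^2$ has exact order two along that ray, and (23) fails. This proves a).

In case b), $\Omega\ge0$ on $K$ by density, and $j$ is injective on $\mathcal N$. Thus $J(c)\ge a_1|c|$ for small $c$, with some $a_1>0$. If (24) holds, then $g(c)^2=O(|c|^4)$. So, for small $\kappa$, inequality (23) holds strictly for all small $c\neq0$. ∎

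Condition (24) is automatic if $r=1$ or the controlled fields commute. For such problems, under B1–B3, the inequality $\Omega\ge a\gamma$ in Theorem A can be replaced by $\Omega>0$ on nonzero critical variations.

Now let $\dim\mathcal N=1$, and regard $c$ as a real number. Let $k,m,q$ be the orders of vanishing at $c=0$ of the smooth maps $\varphi(c)$, $j(z(c))$ and $G(z(c),\lambda(c))|_I$, respectively. If $k<\infty$, write $\varphi(c)=bc^k+o(c^k)$ with $b\ne0$.

**COROLLARY 2** *Assume B1–B3, $\Omega\ge0$ on $K$, $\dim\mathcal N=1$, and that at least one of $k,m,q$ is finite. Then $w^0$ is a weak minimum if and only if*

$$
3m\le\min\{k,2q\},\qquad\text{or}\qquad k\le2q,\ \ k\text{ is finite and even},\ \ b>0. \tag{25}
$$

*Proof.* If $3m\le\min\{k,2q\}$, then $|\varphi|+g^2\le CJ^3$, and (23) holds for small $\kappa$. Otherwise $J^3=o(|c|^{\min\{k,2q\}})$. In that case, if $2q<k$, inequality (23) fails for every $\kappa$. If $k\le2q$, it holds for some $\kappa$ exactly when $bc^k>0$ for both signs of $c$. ∎

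In the examples the reference process is zero, and the integral in the cost is regarded as an additional state variable starting from zero. Assumptions B1–B3 hold in each of them.

**EXAMPLE 1** Dmitruk (2008, Example 1) considers the problem

$$
\dot x_1=x_2+f_1(x),\qquad \dot x_2=u+f_2(x),\qquad x(t_0)=0,
$$

$$
2s\,x_1(T)x_2(T)+\int_{t_0}^T(x_1^2+x_2^2+2p\,x_2u)\,dt\to\min .
$$

Here $f_1,f_2=O(|x|^3)$ are scalar functions, which we take of class $C^\infty$, and we let $s^2>p>0$. He finds the conjugate point $t_0^*$ from $\tanh(T-t_0^*)=p/s^2$. There is a weak minimum for $t_0>t_0^*$ and none for $t_0<t_0^*$.

For $t_0=t_0^*$ the second variation is nonnegative, and $\mathcal N$ is spanned by a field with

$$
\bar y(t)=p\sinh(t-T)+s^2\cosh(t-T).
$$

Since $\bar y(t_0^*)\ne0$, this field has a nonzero impulse. By Corollary 1 b), the process is a strict weak minimum in the borderline case too, for all such $f_1,f_2$.

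**EXAMPLE 2** On $[0,\pi/2]$ let $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1$ and $x(0)=0$. The cost is

$$
x_1^2(\pi/2)+x_2^2(\pi/2)+\int_0^{\pi/2}\big(x_1^2+x_2^2-x_3^2+b\,x_3(x_1u_2-x_2u_1)\big)dt .
$$

For every $b$,

$$
\tfrac12\Omega=|\bar h|^2+\int_0^{\pi/2}(\bar y_1^2+\bar y_2^2-\bar x_3^2)\,dt,\qquad \dot{\bar x}_3=\bar y_1,\quad \bar x_3(0)=0 .
$$

By Wirtinger's inequality, $\Omega\ge0$ on $K$, and $\mathcal N$ is spanned by the field $\bar y=(\cos t,0)$, $\bar h=0$. This field has a nonzero impulse. Since $G_{12}=2bx_3$, the left side of (24) with $(i,k)=(1,2)$ equals $2b\sin t$. By Corollary 1 b), there is a weak minimum if and only if $b=0$. Thus no condition on $\Omega$ and $K$ alone can close the gap in Theorem A.

**EXAMPLE 3** Take integers $k\ge3$, $m\ge2$, $q\ge1$, and a number $b\ne0$. On $[0,1]$ let

$$
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=0,\qquad x_1(0)=x_3(0)^m,\qquad x_2(0)=0,
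$$

$$
b\,x_3(0)^k+x_1^2(1)+x_2^2(1)+\int_0^1\big(x_1^2+x_2^2+x_3^q(x_1u_2-x_2u_1)\big)dt\to\min .
$$

On $K$ we have $\frac12\Omega=|\bar h|^2+\|\bar y\|_2^2$, and $\mathcal N$ is the direction of $x_3(0)$.

Consider the process with $x_3=c$ in which the impulse $j_0=(-c^m,0)$ brings $x_1$ to zero, after which $u=0$ and $j_1=0$. Along it $\psi F=0$ on $[t_0,\tau_1]$, so the last two components of $N$ vanish. A suitable $\beta$ puts the first component in $\mathcal N$. This process therefore solves (21), and

$$
\varphi(c)=bc^k,\qquad J(c)=|c|^m,\qquad G_{12}=2c^q .
$$

So the zero process is a weak minimum exactly in the cases (25). For instance, $(k,m,q)=(7,2,3)$ gives a minimum although $\varphi$ changes sign. The choice $(k,m,q)=(6,2,2)$ with $b>0$ gives no minimum, although $\varphi$ has a strict minimum and (24) holds. Hence neither of the two additional terms in the criterion can be omitted.

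## References

AGRACHEV, A.A., BESCHASTNYI, I., MOTTA, M. (2025) Singular extremals of optimal control problems with $L^1$ cost. arXiv:2511.21527.

AGRACHEV, A.A., BOAROTTO, F. (2018) Structure of the endpoint map near nice singular curves. arXiv:1810.12662.

ARONNA, M.S. (2017) Second order necessary and sufficient optimality conditions for singular solutions of partially-affine control problems. arXiv:1703.00875.

ARONNA, M.S., BONNANS, J.F., DMITRUK, A.V., LOTITO, P.A. (2012) Quadratic order conditions for bang-singular extremals. *Numer. Algebra Control Optim.* **2**, 511–546.

BOAROTTO, F. (2026) Strong Legendre regularity and short-time analysis of abnormal curves. arXiv:2610.10813.

BRESSAN, A., MAZZOLA, M., NGUYEN, K.T. (2024) Generic properties of conjugate points in optimal control problems. arXiv:2404.02080.

BRYANT, R.L., HSU, L. (1993) Rigidity of integral curves of rank 2 distributions. *Invent. Math.* **114**, 435–461.

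CHITTARO, F., STEFANI, G. (2016) Minimum-time strong optimality of a singular arc: the multi-input non involutive case. *ESAIM: COCV* **22** (3), 786–810.

DMITRUK, A.V. (1977) Quadratic order conditions of a weak minimum for singular regimes in optimal control problems. *Soviet Math. Doklady* **18** (2).

DMITRUK, A.V. (1999) Quadratic order conditions of a local minimum for singular extremals in a general optimal control problem. *Proc. Sympos. Pure Math.* **64**, 163–198.

DMITRUK, A.V. (2008) Jacobi type conditions for singular extremals. *Control and Cybernetics* **37** (2).

GOH, B.S. (1966) Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* **4** (4), 716–731.

HARTMAN, P., STAMPACCHIA, G. (1966) On some non-linear elliptic differential-functional equations. *Acta Math.* **115**, 271–310.

HESTENES, M.R. (1951) Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific J. Math.* **1**, 525–581.

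LEVITIN, E.S., MILYUTIN, A.A., OSMOLOVSKII, N.P. (1978) Conditions of higher order for a local minimum in extremal problems with constraints. *Russian Math. Surveys* **33** (6), 97–168.

MORSE, M. (1936) Three theorems on the envelope of extremals. *Bull. Amer. Math. Soc.* **42**, 136–144.

RISHEL, R.W. (1965) An extended Pontryagin principle for control systems whose control laws contain measures. *SIAM J. Control* **3**, 191–205.

ROBINSON, S.M. (1976) Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.* **13**, 497–513.
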